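# A Derivative-Free Algorithm for Monotone Operator Equations over Arbitrary Closed Sets, with the Optimal Worst-Case Evaluation Exponent

Claude

*Autonomous unpublished manuscript*

Derivative-free projection methods for constrained monotone equations rely on convexity of the constraint set. We remove this assumption. For any closed set in $\mathbf R^n$ and any continuous operator with a Minty zero in that set, our algorithm either stops at a solution or generates a sequence converging to one. Suppose also that the operator is $\nu$-Hölder with constant $L$, that $R$ bounds the initial distance to a Minty zero in the set, and that $\kappa=R(L/\varepsilon)^{1/\nu}\ge1$. For $n\ge2$, the algorithm with initial radius $R$ finds a feasible point with residual at most $\varepsilon$ within $(c\kappa)^{(n-1)/2}$ evaluations, where $c$ does not depend on the dimension or the set. For large $\kappa$, a lower bound of the same form holds on a sphere, even for randomized algorithms and monotone operators. On a union of $m$ closed convex sets, the same algorithm needs only $O(mn\log 2\kappa)$ evaluations. These bounds count operator evaluations, not arithmetic operations.

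## 1. Introduction

The problem studied in this paper is

$$F(x)=0,\quad x\in\mathscr C,\tag{1}$$

where $F:\mathbf R^n\to\mathbf R^n$ is continuous and $\mathscr C\subseteq\mathbf R^n$ is nonempty and closed, but not necessarily convex. The main case is that of monotone $F$. Nonconvex sets arise when the unknown must be sparse, integral or of prescribed norm, or must satisfy complementarity conditions.

For convex $\mathscr C$, most Jacobian-free methods descend from the hyperplane projection technique of Solodov and Svaiter [1]. Li and Zheng [2] combined it with scaled three-term directions for uniformly monotone operators. Abubakar et al. [3] modified those directions and proved that the resulting algorithm, PSTDF, converges for monotone Lipschitz operators. Ibrahim et al. [4] obtained convergence for pseudomonotone operators without Lipschitz continuity, and Hamiss et al. [5] recently gave another method that avoids the Lipschitz assumption. For variational inequalities with a Minty solution, Ye and He [6] proved convergence by retaining all separating halfspaces. Anagnostides et al. [7] obtained complexity polynomial in $n$ and $\log(1/\varepsilon)$ by using strict extragradient cuts in the ellipsoid method. All of these results require a convex feasible set.

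Less is known for nonconvex sets. Alcantara and Lee [8] studied projection algorithms for feasibility problems involving finite unions of convex sets. The closest approach to ours is that of Basu and Oertel [9], who minimize a convex function over a closed set by querying a point of largest halfspace depth. Their measure is supported on the feasible set, and their general guarantee depends on its Helly number. They observe that their scheme can fail to make progress on a sphere.

In this work, we extend the convergence conclusion of [3, Theorem 1] to every closed set, under weaker assumptions on $F$ (Theorem 1). This requires a new algorithm, because PSTDF can fail on a set of two points. For Hölder continuous operators and $n\ge2$, we then determine the worst-case number of evaluations over closed sets, up to a constant factor in $\kappa$ (Theorems 2 and 3). For Lipschitz operators in fixed dimension, it is

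$$\Theta\big((LR/\varepsilon)^{(n-1)/2}\big)\quad\text{as }\varepsilon\to0,$$

whereas a grid search gives the exponent $n$. For convex sets, our bound reduces to the familiar logarithmic bound of cutting-plane methods, and we claim no novelty in that case.

The exponent $(n-1)/2$ is classical in the approximation of a known convex body by polytopes [10]. Our analysis borrows the counting of caps by volume from Bárány and Larman [11], and the use of polarity and the volume product to count small caps from Arya et al. [12, 13]. The additional difficulty here is that the body changes at every step, along directions that the algorithm does not control. Lemmas 3 and 4 deal with this.

Notations: $\|\cdot\|$ is the Euclidean norm, $B(x,r)$ is a closed ball, and $\Pi_K$ is the projection onto $K$. Halfspaces are closed unless stated otherwise. A convex body is a compact convex set with nonempty interior. We write $|K|=\operatorname{vol}(K)/\operatorname{vol}(B(0,1))$ and $K^\circ=\{q:q^Tx\le1\ \forall x\in K\}$. The *depth* of $x$ in a convex body $P$ is

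$$\tau_P(x)=\inf\{|P\cap H|:\ H\text{ is a halfspace containing }x\}.$$

## 2. Motivation and Algorithm

We first recall PSTDF [3]. With $F_k=F(x_k)$ and a backtracking stepsize $\alpha_k\in(0,\vartheta]$, it computes

$$z_k=x_k+\alpha_kd_k,\qquad x_{k+1}=\Pi_{\mathscr C}\Big[x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k)\Big].\tag{2}$$

The directions are $d_0=-F_0$ and

$$d_k=-\mu_1F_k+\frac{\mu_1F_k^Ty-\tilde c\|y\|^2-\mu_2F_k^Td_{k-1}}{d_{k-1}^Tw}\,d_{k-1}+(2-\mu_1)\tilde c\,y,\tag{3}$$

where $1<\mu_1\le2$, $\mu_2\ge0$, and

$$y=F_k-F_{k-1},\qquad w=y+\Big(1+\max\Big\{0,-\frac{d_{k-1}^Ty}{\|d_{k-1}\|^2}\Big\}\Big)d_{k-1},\qquad \tilde c=\frac{F_k^Td_{k-1}}{d_{k-1}^Tw}.$$

*Example 1.* Let $\mathscr C=\{0,1\}\subset\mathbf R$, $x_0=1$ and $F(x)=\lambda x$, where $0<2\vartheta(\mu_1+\mu_2)\lambda<1$. We have $d_0=-\lambda$, and $d_k=-(\mu_1+\mu_2)\lambda$ for $k\ge1$ as long as the iterates equal $1$. Hence $z_k\in(1/2,1)$, and (2) gives $x_{k+1}=\Pi_{\mathscr C}[z_k]=1$. The iterates never move, although the only solution is $0$.

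We will therefore retain the separating halfspaces and change how the next points are chosen. Our assumptions are the following.

**Assumption 1.** The set $\mathscr C$ is nonempty and closed.

**Assumption 2.** The set of Minty zeros in $\mathscr C$,

$$S=\{x^*\in\mathscr C:\ F(x)^T(x-x^*)\ge0\ \ \forall x\in\mathbf R^n\},$$

is nonempty.

**Assumption 3.** The operator $F$ is continuous.

The last assumption is used only for complexity bounds.

**Assumption 4.** There are $L>0$ and $\nu\in(0,1]$ such that $\|F(x)-F(y)\|\le L\|x-y\|^\nu$ for all $x,y\in\mathbf R^n$.

*Remark 1.* The set $S$ is closed. Under Assumption 3, its points solve (1): take $x=x^*-tF(x^*)$ and let $t\downarrow0$. If $F$ is monotone or pseudomonotone, every solution belongs to $S$, so Assumption 2 only requires (1) to be solvable.

Fix $\sigma\in(0,1]$. The following line search produces two parallel halfspaces.

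**Procedure** $\operatorname{Cut}(y,s)$, for $F(y)\ne0$ and $s>0$. Choose a unit vector $d$ with

$$-F(y)^Td\ge\sigma\|F(y)\|.\tag{4}$$

Let $s^+=2^{1-i}s$, where $i\ge0$ is the first integer for which $z=y+s^+d$ satisfies

$$\|F(z)-F(y)\|\le\tfrac\sigma2\|F(y)\|.\tag{5}$$

With $u=F(z)/\|F(z)\|$, return $s^+$ and

$$H=\{x:u^T(x-z)\le0\},\qquad G=\{x:u^T(x-y)\le0\}.$$

Any direction satisfying (4) is allowed. For instance, one may use the normalized direction (3) when it satisfies (4), and $-F(y)/\|F(y)\|$ otherwise.

Given $x_0$ and $R_0>0$, a *cell of level* $j\in\mathbf Z$ is a cube

$$x_0+3^jR_0\big(m+[-\tfrac12,\tfrac12)^n\big),\qquad m\in\mathbf Z^n.$$

The cells of level $j$ partition $\mathbf R^n$ and refine those of level $j+1$. The cells centred at $x_0$ exhaust $\mathbf R^n$.

**Algorithm 1.**

**Input.** Take $x_0\in\mathscr C$, $R_0>0$, $\sigma\in(0,1]$ and $\mathrm{tol}\ge0$. Set $A_0=\mathscr C$, $Q_0=\mathbf R^n$, $s_{-1}=s'_{-1}=R_0$ and $k=0$.

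**Step 1.** Let $R_k$ be the smallest of $R_0,2R_0,4R_0,\ldots$ for which $X_k=A_k\cap B(x_0,R_k)$ is nonempty. Put $P_k=Q_k\cap B(x_0,2R_k)$ and choose $p_k\in X_k$ with

$$\tau_{P_k}(p_k)\ge\tfrac12v_k,\qquad v_k:=\sup_{x\in X_k}\tau_{P_k}(x).\tag{6}$$

**Step 2.** If $\|F(x_k)\|\le\mathrm{tol}$ or $\|F(p_k)\|\le\mathrm{tol}$, return the corresponding point.

**Step 3.** Compute $(s_k,H_k,G_k)=\operatorname{Cut}(x_k,s_{k-1})$ and $(s'_k,H'_k,G'_k)=\operatorname{Cut}(p_k,s'_{k-1})$. Set

$$A_{k+1}=A_k\cap H_k\cap H'_k,\qquad Q_{k+1}=Q_k\cap G_k\cap G'_k.$$

**Step 4.** Let $\Delta_k$ be the smallest cell that contains $x_k$ and meets $A_{k+1}$. Choose any $x_{k+1}\in A_{k+1}\cap\Delta_k$.

**Step 5.** Increase $k$ by one and go to Step 1.

*Remark 2.* The points $x_k$ give convergence of the whole sequence, and the trial points $p_k$ give the complexity bounds. Both are feasible. The algorithm does not use $L$, $\nu$ or the distance to $S$.

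Steps 1 and 4 require no evaluation of $F$, but they are global subproblems over $\mathscr C$ and can be much more expensive than (2). Some such cost is expected, since (1) with $\mathscr C=\{0,1\}^n$ and $F(x)=(a^Tx-b)a$ is the subset sum problem.

To describe sets on which the algorithm is faster, we use a variant of the facet number of maximal $\mathscr C$-free convex sets [14].

**Definition 1.** For a nonempty closed set $X$, let $h(X)$ be the least positive integer $m$ with the following property: for every nonempty compact convex $K$ disjoint from $X$, at most $m$ halfspaces, each disjoint from $K$, cover $X$. If no such integer exists, put $h(X)=\infty$.

By strict separation, a union of $m$ closed convex sets has $h\le m$. Every nonempty closed subset of $\mathbf R$ has $h\le2$.

## 3. Theoretical Results

We use the following classical facts about a convex body $K\subset\mathbf R^n$ with centroid $g$; see [15].

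- **(F1)** By the Brunn–Minkowski inequality, for $u,w\ne0$ the continuous functions $(\alpha,\beta)\mapsto|K\cap\{u^Tx\ge\alpha,\ w^Tx\ge\beta\}|$ and $\beta\mapsto|K\cap\{w^Tx\ge\beta\}|$ are log-concave.
- **(F2)** Grünbaum [16]: $\tau_K(g)\ge|K|/e$.
- **(F3)** Blaschke–Santaló: $|K|\,|(K-g)^\circ|\le1$.
- **(F4)** Bourgain–Milman [17]: if $K=-K$, then $|K|\,|K^\circ|\ge c_0^n$, with an absolute constant $c_0\in(0,1]$.
- **(F5)** Rogers–Shephard: $|K-K|\le4^n|K|$.
- **(F6)** If $K\subseteq B(0,1)$, then $|\{x\in K:\operatorname{dist}(x,\partial K)\le t\}|\le nt$. This follows from the coarea formula, since the inner parallel bodies of $K$ have surface area at most that of $B(0,1)$.

The first lemma shows that each cut separates with a margin.

**Lemma 1.** *Under Assumptions 1–3, the procedure $\operatorname{Cut}(y,s)$ terminates, $S\subseteq H$, and*

$$B(x,\sigma s^+/3)\subseteq G\quad\text{and}\quad\|x-y\|\ge\sigma s^+/3\qquad\text{for all }x\in H.\tag{7}$$

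*Moreover, Algorithm 1 is well defined, and $S\subseteq A_k$ for all $k$.*

*Proof.* By continuity, (5) holds for small steps. From (4) and (5),

$$-F(z)^Td\ge\tfrac\sigma2\|F(y)\|,\qquad 0<\|F(z)\|\le\tfrac32\|F(y)\|.$$

Thus $u^T(y-z)\ge\sigma s^+/3$. Every $x\in H$ therefore satisfies $u^T(x-y)\le-\sigma s^+/3$, which gives (7). The definition of $S$ gives $S\subseteq H$.

Consequently, $A_k$ is closed and contains $S$, so $R_k$ exists. By (7), every point of $X_k$ is interior to $P_k$. Hence $P_k$ is a convex body, $v_k>0$, and $p_k$ exists. Finally, $x_k\notin A_{k+1}$ by (7). Small cells containing $x_k$ miss $A_{k+1}$ and large ones meet it, so $\Delta_k$ exists. □

**Lemma 2.** *If $Z$ is closed and convex and meets $\mathscr C$, then $h(\mathscr C\cap Z)\le h(\mathscr C)$.*

*Proof.* Assume $h(\mathscr C)<\infty$, and let $K$ be a nonempty compact convex set disjoint from $\mathscr C\cap Z$. If $K\cap Z=\emptyset$, one halfspace suffices. Otherwise, cover $\mathscr C$ by at most $h(\mathscr C)$ halfspaces $W_i$ disjoint from $K\cap Z$. Each nonempty $W_i\cap Z$ is closed, convex and disjoint from $K$, so it lies in a halfspace disjoint from $K$. These halfspaces cover $\mathscr C\cap Z$. □

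The next lemma is the key estimate. Whatever the direction $u$ of a cut through a deep point, the cut removes substantial volume from a halfspace chosen independently of $u$.

**Lemma 3.** *Let $P$ be a convex body with $\tau_P(p)\ge4\theta>0$. Let $u,w\ne0$ and $t>0$, and suppose that $|P\cap\{w^T(x-p)\ge t\}|\le\theta$. Then*

$$|P\cap\{u^T(x-p)\ge0,\ w^T(x-p)\ge-t\}|\ge\theta/2.$$

*Proof.* Translate so that $p=0$, and put

$$\Psi(\alpha,\beta)=|P\cap\{u^Tx\ge\alpha,\ w^Tx\ge\beta\}|.$$

Suppose that $\Psi(0,-t)<\theta/2$. Then $\Psi(0,0)<\theta$, while $\lim_{\alpha\to-\infty}\Psi(\alpha,0)\ge4\theta$. Hence $\Psi(-b,0)=\theta$ for some $b>0$. For every integer $j\ge0$,

$$(0,-t)=\tfrac j{j+1}(-b,0)+\tfrac1{j+1}\big(jb,-(j+1)t\big).$$

By (F1),

$$\Psi\big(jb,-(j+1)t\big)\le\theta^{-j}\Psi(0,-t)^{j+1}\le2^{-j-1}\theta.\tag{8}$$

The set $W=\{x:u^Tx/b+w^Tx/t\ge0\}$ is either a halfspace containing $0$ or all of $\mathbf R^n$. Thus $|P\cap W|\ge4\theta$. Split $P\cap W$ according to the value of $w^Tx$.

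- The part with $w^Tx\ge t$ has volume at most $\theta$.
- On the part with $0\le w^Tx<t$, we have $u^Tx\ge-b$. Its volume is at most $\Psi(-b,0)=\theta$.
- On the part with $-(j+1)t\le w^Tx<-jt$, we have $u^Tx\ge jb$. Its volume is at most $2^{-j-1}\theta$, by (8).

Summing gives $|P\cap W|\le3\theta$, a contradiction. □

We now isolate the properties of Step 1 that determine its cost. For $0<\delta\le1/2$, a *$\delta$-chain of length $N$* is a sequence $(P_k,X_k,p_k,u_k)_{k=1}^N$ such that:

- the $P_k$ are decreasing convex bodies in $B(0,1)$;
- the $X_k$ are decreasing closed sets, and $B(x,\delta)\subseteq P_k$ for all $x\in X_k$;
- $p_k\in X_k$ satisfies (6);
- $u_k\ne0$, and $P_{k+1}\subseteq\{u_k^T(x-p_k)\le0\}$ for $k<N$.

In a chain, the sets

$$D_k=P_k\cap\{u_k^T(x-p_k)\ge0\}$$

have pairwise intersections of volume zero. Also, $\delta^n/2\le v_k\le1/2$.

For $v\in\{1/2,1/4,\ldots\}$, the *phase of level $v$* is $I=\{k:v/2<v_k\le v\}$. At most $1+n\log_2(1/\delta)$ phases are nonempty. In the next two lemmas we fix a nonempty phase, write $P$ and $X$ for the sets at its first index, and put $\theta=v/16$. Then

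$$\tau_P\le v\ \text{ on }X,\qquad\text{and}\qquad p_k\in X,\quad P_k\subseteq P,\quad\tau_{P_k}(p_k)>4\theta\quad(k\in I).\tag{9}$$

**Lemma 4.** *A halfspace $W$ with $|P\cap W|\le\lambda v$ contains $p_k$ for at most $512\lambda^2$ indices $k\in I$.*

*Proof.* Write $W=\{w^Tx\ge a\}$ and $T(t)=|P\cap\{w^Tx\ge t\}|$. We may assume that $W$ contains some $p_k$ with $k\in I$. For every such index, (9) gives $T(a)\ge T(w^Tp_k)>4\theta$. Choose $b$ with $T(b)=\theta$. Then $a\le w^Tp_k<b$.

Apply Lemma 3 to $P_k$ and $p_k$, with $u=u_k$ and $t=b-w^Tp_k$. Since $w^Tp_k-t\ge2a-b$,

$$|D_k\cap\{w^Tx\ge2a-b\}|\ge\theta/2.$$

These sets lie in $P$ and overlap only in null sets. By (F1), their total volume is at most

$$T(2a-b)\le T(a)^2/T(b)\le\lambda^2v^2/\theta.$$

Their number is therefore at most $2\lambda^2v^2/\theta^2=512\lambda^2$. □

**Lemma 5.** *There is an absolute constant $c_1\ge1$ such that, for every $\eta>0$:*

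*(i) the phase $I$ has at most $c_1h(X)$ elements;*

*(ii) at most $64n\eta/v$ indices $k\in I$ satisfy $\operatorname{dist}(p_k,\partial P)<\eta$;*

*(iii) at most $c_1^nv\eta^{-n}$ indices $k\in I$ satisfy $\operatorname{dist}(p_k,\partial P)\ge\eta$.*

*Proof.* (i) Let $K=\{x:\tau_P(x)\ge2v\}\subseteq P$. For each $w\ne0$, the condition $|P\cap\{y:w^Ty\ge w^Tx\}|\ge2v$ defines a halfspace or the empty set. The set $K$ is the intersection of these sets, so it is compact and convex. By (9), it is disjoint from $X$. Hence at most $h(X)$ halfspaces disjoint from $K$ cover $X$. If $K$ is empty, one halfspace containing $P$ suffices.

Let $W$ be one of these halfspaces, with $|P\cap W|>0$. The centroid $g$ of $P\cap W$ lies outside $K$, so (F2) gives

$$|P\cap W|/e\le\tau_{P\cap W}(g)\le\tau_P(g)<2v.$$

Thus Lemma 4 applies to every halfspace of the cover with $\lambda=6$, which proves (i).

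(ii) Let $t=\operatorname{dist}(p_k,\partial P)\in(0,\eta)$. A supporting hyperplane at a nearest boundary point gives a unit vector $w$ with $P\subseteq\{w^T(x-p_k)\le t\}$. By Lemma 3,

$$|D_k\cap\{w^T(x-p_k)\ge-t\}|\ge v/32.$$

Every point of this set is within $2t$ of the supporting hyperplane, and hence within $2\eta$ of $\partial P$. By (F6), these essentially disjoint sets have total volume at most $2n\eta$. This proves (ii).

(iii) For each index in question, put $U_k=(P-p_k)^\circ\subseteq B(0,1/\eta)$. We show that these bodies are large and that suitable parts of them have bounded overlap.

The body $M=(P-p_k)\cap(p_k-P)$ is symmetric, so every halfspace containing $0$ contains at least half of it. Hence $|M|\le2\tau_P(p_k)\le2v$. Also,

$$M^\circ=\operatorname{conv}(U_k\cup-U_k)\subseteq U_k-U_k.$$

With $\gamma=c_0/8$, facts (F4) and (F5) give

$$|U_k|\ge4^{-n}c_0^n/(2v)\ge\gamma^n/v.\tag{10}$$

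Let $g_k$ be the centroid of $U_k$, and put $U'_k=(g_k+U_k)/2\subseteq U_k$. For $q\ne0$, define

$$W_q=\Big\{x:q^Tx\ge\max_{y\in P}q^Ty-1\Big\}.$$

This halfspace does not depend on $k$. Suppose that $q\in U'_k$. Since $q\in U_k$, we have $p_k\in W_q$.

Take $x\in P\cap W_q$. Because $p_k\in P$, we have $q^T(x-p_k)\ge-1$. For every $y\in U_k$, the point $q+(y-g_k)/2$ is a midpoint of two points of $U_k$, so it belongs to $U_k$. Therefore

$$\tfrac12(y-g_k)^T(x-p_k)\le1-q^T(x-p_k)\le2.$$

It follows that $P\cap W_q\subseteq p_k+4(U_k-g_k)^\circ$. By (F3) and (10),

$$|P\cap W_q|\le4^n/|U_k|\le(4/\gamma)^nv.$$

Lemma 4 now shows that each $q\ne0$ belongs to at most $512(4/\gamma)^{2n}$ of the sets $U'_k$. These sets lie in $B(0,1/\eta)$, and each has volume at least $(\gamma/2)^n/v$. Integrating the sum of their indicator functions bounds their number by $512(32/\gamma^3)^nv\eta^{-n}$. □

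**Lemma 6.** *There is an absolute constant $c_2\ge1$ such that every $\delta$-chain satisfies*

$$N\le c_2\,n\log_2(1/\delta)\max_kh(X_k).\tag{11}$$

*If $n\ge2$, it also satisfies*

$$N\le(c_2/\delta)^{(n-1)/2}.\tag{12}$$

*Proof.* Summing Lemma 5(i) over the nonempty phases gives (11).

For (12), put $v_*=\delta^{(n+1)/2}$. For a phase with $v\le v_*$, take $\eta=\delta$. Since $B(p_k,\delta)\subseteq P$, Lemma 5(iii) counts all its indices. These phases have total length at most

$$c_1^n\delta^{-n}\sum_{v\le v_*}v\le2c_1^n\delta^{-(n-1)/2}.$$

For a phase with $v>v_*$, take $\eta=v^{2/(n+1)}$. Lemma 5(ii) and (iii) bound its length by $(64n+c_1^n)v^{-(n-1)/(n+1)}$. When $v$ doubles, this bound is multiplied by at most $2^{-1/3}$. These phases therefore have total length at most

$$5(64n+c_1^n)v_*^{-(n-1)/(n+1)}=5(64n+c_1^n)\delta^{-(n-1)/2}.$$

Finally, $320n+7c_1^n\le c_2^{(n-1)/2}$ for all $n\ge2$ if $c_2$ is large enough. □

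We can now prove the main results.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\mathrm{tol}=0$. Then Algorithm 1 either stops at a solution of (1), or generates a sequence $\{x_k\}\subseteq\mathscr C$ that converges to a solution of (1). In the latter case, $\|F(x_k)\|\to0$.*

*Proof.* Assume that the algorithm does not stop. Choose a cell $\Delta^*$ containing $x_0$ and a point of $S$. It meets every $A_k$. If $x_k\in\Delta^*$, the minimality of $\Delta_k$ gives $\Delta_k\subseteq\Delta^*$. Hence all iterates lie in $\Delta^*$.

Suppose that a cell $\Gamma$ contains $x_k$ but not $x_{k+1}$. By Step 4, $\Gamma\cap A_{k+1}=\emptyset$, so no later iterate lies in $\Gamma$. Only finitely many cells of a given level meet $\Delta^*$. Thus, at every level, the iterates eventually remain in one cell. The sequence is therefore Cauchy and has a limit $\bar x\in\mathscr C$.

Suppose that $F(\bar x)\ne0$. By continuity, there is $\bar s>0$ such that (5) holds for all $y,z\in B(\bar x,2\bar s)$. For large $k$, every trial length at most $\bar s$ is then accepted at $x_k$. Either the first trial is accepted or the length $2s_k$ was rejected, so

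$$s_k\ge\min\{2s_{k-1},\bar s/2\}.\tag{13}$$

Hence $s_k\ge\bar s/2$ for all large $k$. Since $x_{k+1}\in H_k$, (7) gives $\|x_{k+1}-x_k\|\ge\sigma\bar s/6$, which contradicts convergence. Thus $F(\bar x)=0$, and $\|F(x_k)\|\to0$ by continuity. □

**Theorem 2.** *Suppose that Assumptions 1, 2 and 4 hold, and let $\mathrm{tol}=\varepsilon\in(0,LR_0^\nu]$. Let $J\ge0$ be the least integer with $R:=2^JR_0\ge\operatorname{dist}(x_0,S)$, and put $\kappa=R(L/\varepsilon)^{1/\nu}$. Then Algorithm 1 returns $x\in\mathscr C$ with $\|F(x)\|\le\varepsilon$. For a constant $c$ depending only on $\sigma$ and $\nu$, its total number $E$ of evaluations of $F$ satisfies*

$$E\le(c\kappa)^{(n-1)/2}\qquad\text{if }n\ge2,\tag{14}$$

$$E\le c\,(J+1)\,h(\mathscr C)\,n\log(2\kappa)\qquad\text{if }h(\mathscr C)<\infty.\tag{15}$$

*Proof.* Put $\bar s=(\sigma\varepsilon/(2L))^{1/\nu}\le R_0$. Whenever Step 3 is reached, both residuals exceed $\varepsilon$. By Assumption 4, every trial length at most $\bar s$ is accepted. Thus (13) holds for both step sequences, and induction gives $s_k,s'_k\ge\bar s/2$.

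Let $\delta_0=\sigma\bar s/6\le R_0$. By (7), $B(x,\delta_0)\subseteq P_k$ for every $x\in X_k$. The radii $R_k$ are nondecreasing, and $R_k\le R$ because $S\subseteq A_k$.

Consider any finite block of consecutive completed iterations with $R_k=r$. Let $u_k$ be the normal of the cut at $p_k$. The map $x\mapsto(x-x_0)/(2r)$ preserves (6) and $h$, and turns the block into a $\delta$-chain with

$$\frac1\delta=\frac{2r}{\delta_0}=c_3\kappa\frac rR,\qquad c_3=\frac{12}\sigma\Big(\frac2\sigma\Big)^{1/\nu}.$$

By Lemma 2, $h(X_k)\le h(\mathscr C)$. Apply Lemma 6 to the radii $r=2^{-j}R$, $0\le j\le J$. The total number $N$ of completed iterations satisfies

$$N\le c_2(J+1)h(\mathscr C)\,n\log_2(c_3\kappa),$$

and, for $n\ge2$,

$$N\le\sum_{j=0}^J(2^{-j}c_2c_3\kappa)^{(n-1)/2}\le4(c_2c_3\kappa)^{(n-1)/2}.$$

Since $h(\mathscr C)\le2$ when $n=1$, the algorithm stops in every dimension.

It remains to count the line search trials. Write $s_k=2^{1-i_k}s_{k-1}$. Then

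$$\sum_{k<N}i_k=N+\log_2(R_0/s_{N-1})\le N+\log_2(c_3\kappa).$$

Processing $x_k$ takes $i_k+2$ evaluations, including $F(x_k)$. The same estimate applies to the points $p_k$. Including the final stopping test,

$$E\le6N+2\log_2(c_3\kappa)+2.$$

As $\kappa\ge1$, both bounds follow for a suitable $c$. □

*Remark 3.* If $R_0\ge\operatorname{dist}(x_0,S)$, then $J=0$. In that case, (15) gives $O(mn\log2\kappa)$ evaluations on any union of $m$ closed convex sets.

## 4. Worst-Case Examples of Monotone Operator Equations

This section tests the sharpness of Theorem 2 on explicit operators. A *method with $N$ evaluations* knows $\mathscr C$, $L$, $\nu$ and $\varepsilon$. It evaluates $F$ at no more than $N$ adaptively chosen points of $\mathbf R^n$ and then returns a point of $\mathscr C$. Its other computations are unrestricted. It *succeeds* if the returned point has residual at most $\varepsilon$.

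Let $\mathscr F(\mathscr C)$ be the class of monotone operators that satisfy Assumption 4 and have a zero in $\mathscr C$. The construction below attaches a hidden point to a convex set. This device is standard in oracle lower bounds for geometric quantities; see, for example, [18].

**Theorem 3.** *Fix $L>0$ and $\nu\in(0,1]$, and put $c_\nu=32\cdot4^{1/\nu}$.*

*(i) Let $n\ge2$, let $\mathscr C$ be a sphere of diameter $R$, and suppose that $\kappa=R(L/\varepsilon)^{1/\nu}\ge c_\nu$. If a randomized method with $N$ evaluations succeeds with probability at least $1/2$ on every member of $\mathscr F(\mathscr C)$, then*

$$N+1\ge(\kappa/c_\nu)^{(n-1)/2}.$$

*(ii) Let $\mathscr C$ be any nonempty compact set, and let $m\le h(\mathscr C)$ be a positive integer. For all sufficiently small $\varepsilon>0$, a deterministic method with $N$ evaluations that succeeds on all of $\mathscr F(\mathscr C)$ satisfies $N+1\ge m$.*

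*Proof.* For a nonempty compact convex set $K$, define

$$\Phi_K(x)=\tfrac L4\|x-\Pi_Kx\|^{\nu-1}(x-\Pi_Kx),$$

with value $0$ on $K$. This is the gradient of the convex function $L\operatorname{dist}(x,K)^{1+\nu}/(4+4\nu)$. It is therefore monotone, and its zero set is $K$. For $\|a\|\ge\|b\|>0$,

$$\begin{aligned}\big\|\|a\|^{\nu-1}a-\|b\|^{\nu-1}b\big\|&\le\|a\|^{\nu-1}\|a-b\|+\|b\|^\nu-\|a\|^{\nu-1}\|b\|\\&\le2\|a\|^{\nu-1}\|a-b\|\le4\|a-b\|^\nu.\end{aligned}$$

The case $b=0$ is immediate. Since $x\mapsto x-\Pi_Kx$ is nonexpansive, $\Phi_K$ satisfies Assumption 4.

For $w\in\mathscr C$, put $K_w=\operatorname{conv}(K\cup\{w\})$, so that $\Phi_{K_w}\in\mathscr F(\mathscr C)$. Say that $y$ *detects* $w$ if

$$(y-\Pi_Ky)^T(w-\Pi_Ky)>0.\tag{16}$$

If $y$ does not detect $w$, the variational characterization of the projection gives $\Pi_{K_w}y=\Pi_Ky$, and so $\Phi_{K_w}(y)=\Phi_K(y)$.

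Suppose that $\|\Phi_K\|>\varepsilon$ on $\mathscr C$. Fix the random choices of a method and run it on $\Phi_K$. If neither a query nor the output detects $w$, then the run on $\Phi_{K_w}$ is identical and its output has the same residual. The method therefore fails on $\Phi_{K_w}$.

(i) Centre the sphere at $0$. Put $\rho=(4\varepsilon/L)^{1/\nu}\le R/32$ and $K=B(0,R/2-2\rho)$. Then $\|\Phi_K\|=2^\nu\varepsilon>\varepsilon$ on $\mathscr C$. A point $y$ detects $w\in\mathscr C$ exactly when $y\notin K$ and the angle between $y$ and $w$ is less than $\alpha$, where $\cos\alpha=1-4\rho/R$. We have $\alpha<\pi/4$ and

$$\sin2\alpha\le2\sqrt{2(1-\cos\alpha)}=\sqrt{c_\nu/\kappa}.$$

Choose a maximal set $w_1,\ldots,w_M\in\mathscr C$ with pairwise angles at least $2\alpha$. The caps of angular radius $2\alpha$ around these points cover the sphere. Each has relative area

$$\frac{\int_0^{2\alpha}\sin^{n-2}t\,dt}{2\int_0^{\pi/2}\sin^{n-2}t\,dt}\le\tfrac12\sin^{n-1}2\alpha,$$

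as the substitution $\sin t=\sin2\alpha\,\sin s$ in the numerator shows. Hence $M\ge2(\kappa/c_\nu)^{(n-1)/2}$.

Any point detects at most one $w_j$. For fixed random choices, the method thus succeeds on at most $N+1$ of the operators $\Phi_{K_{w_j}}$. Taking expectations gives $M/2\le N+1$.

(ii) We may assume that $m\ge2$. There is a nonempty compact convex set $K$, disjoint from $\mathscr C$, such that no $m-1$ halfspaces disjoint from $K$ cover $\mathscr C$. Let $\varepsilon<(L/4)\operatorname{dist}(\mathscr C,K)^\nu$, and suppose that $N+1\le m-1$.

By (16), the points detected by one query or by the output form either the empty set or an open halfspace disjoint from $K$. If these open halfspaces covered $\mathscr C$, then by compactness slightly smaller closed halfspaces would cover it too. This contradicts the choice of $K$. Hence some $w\in\mathscr C$ is not detected, and the method fails on $\Phi_{K_w}$. □

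On the sphere in part (i), every starting point is within distance $R$ of a solution. Theorem 2 therefore applies with $R_0=R$ and the same $\kappa$, and (14) is optimal up to the value of $c$. Part (ii) shows that, on each compact set with finite $h(\mathscr C)$, deterministic methods need at least $h(\mathscr C)-1$ evaluations at high accuracy. We do not claim that the full product in (15) is optimal.

## 5. Conclusions

The convergence conclusion of [3] can be obtained without convexity of the constraint set, monotonicity or Lipschitz continuity. A closed set, a continuous operator and one feasible Minty zero suffice. For Hölder continuous operators and $n\ge2$, the proposed algorithm uses at most $(c\kappa)^{(n-1)/2}$ evaluations, and no randomized method has a smaller worst-case exponent, even for monotone operators. On finite unions of closed convex sets, the same algorithm has logarithmic dependence on the accuracy.

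The results concern evaluations of $F$. We have not performed numerical experiments, and efficient implementations of Steps 1 and 4 for structured sets remain to be developed.
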